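\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MC}{\textnormal{MC}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\C}{\boldsymbol{C}}

\begin{document}
\title{\textbf{Memory capacity of nonlinear recurrent networks:\\ How small can it be?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ballarin, Grigoryeva, and Ortega showed that rescaling a binary input moves the total memory capacity (MC) of a saturating network with $N$ neurons from $N$ to $1$, and they regarded $1$ as the least possible value. It is not, even in their setting, and this paper asks what the true floor is. We prove that every tanh echo state network with connectivity of spectral norm below one, no input shift, and independent Gaussian inputs has $\MC>2/\pi$, whatever its size, its weights, and the input scale. The constant is optimal: the capacities of such networks fill exactly the interval $(2/\pi,N)$. The norm condition is sharp too, since the infimum is zero for each norm above one. For Rademacher inputs we obtain $\MC>1/2$, and every symmetric input law with a finite fourth moment has a positive floor. The lower bounds hold for a class of activations that also contains erf, arctan, softsign, and LogSig.
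\end{abstract}

\bigskip
\noindent\textbf{Keywords:} memory capacity, lower bounds, echo state networks, reservoir computing, edge of stability.

\section{The problem}

\paragraph{Main goal.}
A nonlinear recurrent network distorts its stored inputs again at every time step. When the network is barely contractive, the distortions circulate for a long time, and they could conceivably swamp everything that a linear readout can recover. We show that they never do for the usual smooth sigmoids. With Gaussian inputs, no contractive architecture has less memory than the device that outputs the sign of the current input.

\paragraph{Context and motivation.}
We study the echo state network (ESN)
\begin{equation}\label{eq:esn}
\x_t=\boldsymbol{\varphi}(A\x_{t-1}+\C z_t+\boldsymbol{\xi}),\qquad z_t=\sigma\zeta_t,\qquad t\in\mathbb{Z}_-.
\end{equation}
Here $A$ is an $N\times N$ matrix, $\C,\boldsymbol{\xi}\in\R^N$, $\C\neq\mathbf 0$, $\sigma>0$, and $\boldsymbol{\varphi}$ applies a $1$-Lipschitz function $\varphi$ to each coordinate. The $\zeta_t$ are i.i.d., symmetric, and of unit variance. If $\|A\|_2<1$, the iterates started from $\mathbf 0$ in the remote past converge in $L^2$ to the unique square-integrable stationary solution. Its total memory capacity, a notion due to Jaeger~\cite{Jaeger}, is
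\begin{equation}\label{eq:mc}
\MC:=\sum_{\tau=0}^\infty\MC_\tau,\qquad
\MC_\tau:=1-\min_{W\in\R^N,\,a\in\R}\E\big[(\zeta_{-\tau}-W^\top\x_0-a)^2\big].
\end{equation}
We allow an intercept, as in~\cite{Gonon}. It plays no role when $\varphi$ is odd and $\boldsymbol{\xi}=\mathbf 0$, since the states are then centered.

The upper bound $\MC\le N$ is classical~\cite{Jaeger,Dambre,Gonon}. For linear networks, MC is the rank of the controllability matrix~\cite{Gonon,Ball24}, so it is also at least $1$. Ballarin, Grigoryeva, and Ortega~\cite[Theorem 2.9]{Ball25} consider Rademacher inputs, $\boldsymbol{\xi}=\mathbf 0$, and nondecreasing $\mathcal C^1$ activations that equal the identity near zero and $\pm1$ far from it. They prove that a random contractive ESN has $\MC=N$ for small $\sigma$ and $\MC=1$ for large $\sigma$. They interpret this as attaining both ends of a general inequality $1\le\MC\le N$, their (1.6).

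For nonlinear networks, however, the established statement is only $0\le\MC\le N$~\cite[Corollary 3.5]{Gonon}. Section~\ref{sec:examples} shows that the lower bound $1$ is false. The values computed in~\cite{Ball25} are unaffected, but $1$ is not the minimum.

The closest lower bound we know is that of Haruna and Nakajima~\cite{Haruna}. They test \eqref{eq:mc} in the direction $\mathbf p=\Cov(\x_0,\zeta_{-\tau})$ and obtain $\MC_\tau\ge|\mathbf p|^4/\Var(\mathbf p^\top\x_0)$. This involves the moments of the stationary state, and does not by itself give an a priori constant. Statistical mechanics calculations~\cite{Schuecker,Takasu} describe large random networks rather than the worst case. We are not aware of a proved positive bound for tanh networks that is uniform in the weights and in the input scale.

\paragraph{Contribution.}
Theorem~\ref{thm:main} gives such bounds, with the optimal constant for Gaussian inputs. Together with Proposition~\ref{prop:super}, it shows that for $\varphi=\tanh$, $\boldsymbol{\xi}=\mathbf 0$, and Gaussian inputs,
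\begin{equation}\label{eq:jump}
\inf\big\{\MC:\ N,\ \C,\ \sigma\text{ arbitrary},\ \|A\|_2=\rho\big\}=
\begin{cases}2/\pi,&0\le\rho<1,\\ 0,&\rho>1.\end{cases}
\end{equation}
The number $2/\pi$ is the familiar linear share of the output power of a hard limiter driven by Gaussian noise~\cite{VanVleck}. The new point is that contractive feedback cannot push the capacity below it. For the activations and inputs of~\cite{Ball25}, we construct networks with MC arbitrarily close to $2/3$, and we find the largest possible deficit $1-\MC$ to leading order in $\|A\|_2$.

The lower bounds rest on a balance argument. The matrix $A$ shrinks the part of the state that is nonlinear in the inputs, so in the stationary regime some neuron must enlarge it. We show that a sigmoid neuron can do this only if its recurrent input or its output is substantially linear. Both are linear readouts of the network.

\paragraph{Notation.}
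Let $\mathcal H$ be the space of square-integrable functions of $(\zeta_t)_{t\le0}$, with norm $\|\cdot\|$. For $Y\in\mathcal H$ put
\[
PY:=\sum_{\tau\ge0}\E[Y\zeta_{-\tau}]\,\zeta_{-\tau},\qquad QY:=Y-\E Y-PY .
\]
These are orthogonal projections, and $\Var Y=\|PY\|^2+\|QY\|^2$. This Hilbert space view of capacity comes from~\cite{Dambre,Gonon}. We call $Y$ \emph{odd} if it changes sign when all inputs do, and \emph{past} if it depends only on $(\zeta_t)_{t\le-1}$. Odd variables are centered. When $\E\zeta_0^4<\infty$ we set
\begin{equation}\label{eq:theta}
k:=\max\{3,\E\zeta_0^4\},\qquad \theta:=2/3\ \text{ if }k=3,\qquad \theta:=(2k)^{-1/2}\ \text{ if }k>3 .
\end{equation}
Expanding the fourth power gives $\E L^4\le k\|L\|^4$ for every $L$ in the range of $P$. Gaussian and Rademacher inputs have $k=3$. Finally,
\[
F(u):=\int_0^ue^{-y^2/2}\,dy,\qquad F_s(u):=F(su)/s\quad(s>0),\qquad F_0(u):=u .
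\]

\section{The result}

We work with the following activations.

\begin{definition}[\bf Gaussian-mixture sigmoid]\label{def:class}
A function $\varphi$ is a \emph{Gaussian-mixture sigmoid} if $\varphi=\int F_s\,\mu(ds)$ for a probability measure $\mu$ on $[0,\infty)$. Equivalently, $\varphi(0)=0$ and $\varphi'(u)=\int e^{-s^2u^2/2}\mu(ds)$.
\end{definition}

Such a function is odd, strictly increasing, $1$-Lipschitz, and concave on $[0,\infty)$. The class is invariant under the rescaling $\varphi\mapsto\varphi(c\,\cdot)/c$, $c\ne0$. By Bernstein's theorem, an odd $\mathcal C^1$ function with $\varphi'(0)=1$ belongs to it exactly when $y\mapsto\varphi'(\sqrt y)$ is completely monotone; see~\cite{Andrews}. This holds for tanh, because
\[
\tanh'(\sqrt y)=\prod_{j\ge0}\Big(1+\frac{4y}{\pi^2(2j+1)^2}\Big)^{-2}.
\]
It also holds for $\operatorname{erf}(\sqrt\pi u/2)$, $\arctan u$, $u/(1+|u|)$, and the function $\operatorname{LogSig}(u)=\operatorname{sign}(u)\log(1+|u|)$ used in the simulations of~\cite{Ball25}.

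\paragraph{Reduction to one neuron.}
The first lemma holds for any $1$-Lipschitz activation and any shift. It is the only step in which the matrix $A$ appears.

\begin{lemma}\label{lem:neuron}
Suppose that $\rho:=\|A\|_2<1$, that $\x_0$ is not almost surely constant, and that $\MC<1$. Then there is an index $i$ with the following property. Put $X:=(\x_0)_i$ and $V:=(A\x_{-1}-A\,\E\x_{-1})_i$, and let
\begin{equation}\label{eq:nwvb}
n:=\|QX\|,\qquad w:=\|QV\|,\qquad v:=\|V\|,\qquad b:=\E[\zeta_0X].
\end{equation}
Then
\[
n>0,\qquad w\le\rho n,\qquad(1-\MC)\,v^2\le w^2,\qquad \MC\ge\frac{b^2}{b^2+n^2}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be a linear combination of the coordinates of $\x_0$. Testing \eqref{eq:mc} with multiples of $Y$ and summing over $\tau$ gives
\begin{equation}\label{eq:readout}
\|PY\|^2\le\MC\cdot\Var Y .
\end{equation}
Since $\MC<1$, every nonconstant coordinate has $Q(\x_0)_i\ne0$. By stationarity and the independence of $\zeta_0$ from $\x_{-1}$,
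\[
\sum_i\|Q(A\x_{-1})_i\|^2=\E|A\,Q\x_{0}|^2\le\rho^2\sum_i\|Q(\x_0)_i\|^2 .
\]
Hence some index has $n>0$ and $w\le\rho n$. The variable $V$ is a time shift of a centered readout, so \eqref{eq:readout} gives $v^2-w^2\le\MC\cdot v^2$. The last claim is \eqref{eq:readout} for $Y=X$, combined with $\|PX\|\ge|b|$.
\end{proof}

We keep the notation \eqref{eq:nwvb} for any pair $X,V\in\mathcal H$.

\paragraph{A sigmoid cannot enlarge a large nonlinear part.}
A $1$-Lipschitz function can certainly increase $\|QV\|$, for instance when $V$ is linear. We show that a Gaussian-mixture sigmoid cannot do so once a fixed share of $V$ is already nonlinear. We begin with an infinitesimal version.

\begin{lemma}\label{lem:quartic}
Assume $\E\zeta_0^4<\infty$. Let $Y\in\mathcal H$ be bounded and centered, with $\|PY\|^2\le\theta\|Y\|^2$. Then $\E[\omega Y^3\,QY]\ge0$ for every random variable $\omega$ with values in $[1,2]$.
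\end{lemma}

\begin{proof}
Put $L:=PY$, so that $QY=Y-L$. The case $L=0$ is trivial, so we normalize $\E L^2=\E[YL]=1$ and put $q:=\E Y^2\ge1/\theta$.

If $k>3$, Young's inequality gives $\omega Y^3(Y-L)\ge\omega(Y^4-L^4)/4\ge(Y^4-2L^4)/4$. The expectation is at least $(q^2-2k)/4\ge0$.

Let $k=3$, so that $q\ge3/2$, and let $\eta$ be the standard deviation of $Y^2$. Since $\Var(L^2)\le2$,
\[
\Var(YL)=q-1+\Cov(Y^2,L^2)\le q-1+\sqrt2\,\eta .
\]
By the Cauchy--Schwarz and arithmetic-geometric mean inequalities,
\[
\E[Y^3L]=q+\Cov(Y^2,YL)\le q+\tfrac34\eta^2+\tfrac13\big(q-1+\sqrt2\,\eta\big).
\]
As $\E Y^4=q^2+\eta^2$, we get
\[
\E[Y^3(Y-L)]\ge(q-1)\big(q-\tfrac13\big)+\tfrac14\eta^2-\tfrac{\sqrt2}3\eta\ge\tfrac7{12}-\tfrac29=\tfrac{13}{36}.
\]
Finally, $\min_yy^3(y-l)=-\frac{27}{256}l^4$, and so $\E[(\omega-1)Y^3(Y-L)]\ge-\frac{81}{256}$. The claim follows from $\frac{13}{36}>\frac{81}{256}$.
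\end{proof}

\begin{lemma}\label{lem:flow}
Assume $\E\zeta_0^4<\infty$. For every Gaussian-mixture sigmoid $\varphi$ and every odd $V\in\mathcal H$,
\[
\|Q\varphi(V)\|^2\le\max\big\{\|QV\|^2,\ (1-\theta)\|V\|^2\big\}.
\]
\end{lemma}

\begin{proof}
By Minkowski's inequality it suffices to treat $\varphi=F_s$. We first note that
\begin{equation}\label{eq:omega}
1\le\omega(u):=\frac{3\,(F(u)-uF'(u))}{F(u)^3}\le\frac6\pi<2,\qquad \omega(0):=1 .
\end{equation}
Indeed, the derivatives of the numerator and the denominator have ratio $u^2/F(u)^2$, which increases from $1$ on $(0,\infty)$. So the even function $\omega$ increases there from $1$ to $3/F(\infty)^2=6/\pi$.

Let $Y_s:=F_s(V)$. For $s>0$ this variable is odd and bounded, and $|Y_s|\le|V|$. The path $s\mapsto Y_s$ is continuous in $\mathcal H$ on $[0,\infty)$. It is continuously differentiable on $(0,\infty)$, with $\partial_sY_s=-\frac s3\,\omega(sV)Y_s^3$. Therefore
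\[
\frac{d}{ds}\|QY_s\|^2=-\frac{2s}3\,\E\big[\omega(sV)\,Y_s^3\,QY_s\big].
\]
Whenever $\|QY_s\|^2>(1-\theta)\|V\|^2$, we have $\|PY_s\|^2\le\theta\|Y_s\|^2$. The derivative is then nonpositive by \eqref{eq:omega} and Lemma~\ref{lem:quartic}. Since $Y_0=V$, the stated maximum is never exceeded.
\end{proof}

\paragraph{One neuron with a Gaussian input.}
A neuron also receives a fresh input, and this does create nonlinearity. For Gaussian inputs we can account for it with the sharp constant. Put
\[
K:=\frac\pi2-1,\qquad M:=\frac{1}{1-2/\pi},\qquad\text{so that}\quad M<2.8\quad\text{and}\quad MK=\frac\pi2 .
\]

\begin{lemma}\label{lem:gauss}
Let the inputs be Gaussian, let $\varphi$ be a Gaussian-mixture sigmoid, and let $X=\varphi(c\zeta_0+V)$ with $c\in\R$ and $V\in\mathcal H$ odd and past. If $v^2\le Mw^2$ and $w<n$, then $n^2<Kb^2$.
\end{lemma}

\begin{proof}
Since $v^2/3\le w^2$, Lemma~\ref{lem:flow} gives
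\begin{equation}\label{eq:nogain}
\|Q\psi(V)\|\le w\qquad\text{for every Gaussian-mixture sigmoid }\psi .
\end{equation}
In particular $c\ne0$. Replacing $(\varphi,V,X)$ by $(\varphi(c\,\cdot)/c,V/c,X/c)$, we assume $c=1$. Write $\zeta=\zeta_0$.

\smallskip\noindent\emph{Step 1: one component of the mixture.}
Fix $s\ge0$, and put $p=p_s:=(1+s^2)^{-1/2}$ and $r:=1-p^2$. The function $f_s(y):=\E F_s(\zeta+y)$ satisfies
\begin{equation}\label{eq:stein}
\E[\zeta F_s(\zeta+y)]=f_s'(y)=p\,e^{-ry^2/2},\qquad\text{and hence}\qquad f_s=pF_{\sqrt r}.
\end{equation}
Let $\Xi_s:=F_s(\zeta+V)-f_s(V)-p\zeta$. We claim that
\begin{equation}\label{eq:xi}
\|\Xi_s\|^2\le p\,h(p),\qquad h(p):=K\,\frac{p(1-p)}{1+p}+\frac{v^2}2\cdot\frac{p(1-p^2)}{1+p^2}.
\end{equation}
Since $\Xi_0=0$, we may assume $s>0$.

We use the Gaussian covariance identity $\Var g(\zeta)=\int_0^1\E[g'(\zeta)g'(\zeta^\alpha)]\,d\alpha$. It holds for Lipschitz $g$, where $(\zeta,\zeta^\alpha)$ is a standard Gaussian pair with correlation $\alpha$; see, for example,~\cite{Houdre}. Put $E:=e^{-ry^2/2}$ and $a(r):=\int_0^1(1-r^2\alpha^2)^{-1/2}d\alpha=(\arcsin r)/r$. Integrating in the independent variables $\zeta\pm\zeta^\alpha$ gives
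\[
\Var F_s(\zeta+y)=p^2\int_0^1\frac{E^{2/(1+r\alpha)}}{\sqrt{1-r^2\alpha^2}}\,d\alpha
\le p^2\Big[a(r)-\Big(1-\frac r2\Big)(1-E^2)\Big].
\]
For the inequality we used $1-E^{2/(1+r\alpha)}\ge(1-E^2)/(1+r\alpha)\ge(1-E^2)(1-r\alpha)$. By \eqref{eq:stein}, $\E[\Xi_s^2\mid V=y]=\Var F_s(\zeta+y)-2p^2E+p^2$. Hence
\begin{align}
p^{-2}\,\E[\Xi_s^2\mid V=y]
&\le a(r)-1+\frac{1-E}{1+E}\,(1+E)\Big[2-\Big(1-\frac r2\Big)(1+E)\Big]\nonumber\\
&\le a(r)-1+\frac{\tanh(ry^2/4)}{1-r/2}\ \le\ a(r)-1+\frac{(1-p^2)\,y^2}{2(1+p^2)},\label{eq:cond}
\end{align}
where we maximized the quadratic in $1+E$.

It remains to bound $a(r)$. The function $p\mapsto2\arcsin(p/\sqrt2)/p$ has a power series with nonnegative coefficients. It is therefore convex and lies above its tangent at $p=1$, which is $\pi-2+(2-\pi/2)p$. Consequently
\[
\arcsin r=\frac\pi2-2\arcsin\frac p{\sqrt2}\le\frac\pi2-(\pi-2)p-\Big(2-\frac\pi2\Big)p^2=r+K(1-p)^2 .
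\]
So $a(r)-1\le K(1-p)/(1+p)$, and \eqref{eq:xi} follows from \eqref{eq:cond}.

\smallskip\noindent\emph{Step 2: averaging over the mixture.}
From now on let $p:=\int p_s\,\mu(ds)\in(0,1]$, $f:=\int f_s\,\mu(ds)$, and $\Xi:=\int\Xi_s\,\mu(ds)$. Then $X=p\zeta+f(V)+\Xi$. The variable $\Xi$ has conditional mean zero given the past, and $Qf(V)$ is past. Therefore
\[
n^2=\|Qf(V)\|^2+\|Q\Xi\|^2 .
\]
By \eqref{eq:nogain} and \eqref{eq:stein}, $\|Qf(V)\|\le pw$. The function $h$ is concave on $[0,1]$, being a nonnegative combination of $2-p-\frac{2}{1+p}$ and $\frac{2p}{1+p^2}-p$. The Minkowski, Cauchy--Schwarz, and Jensen inequalities thus give $\|\Xi\|^2\le p\int h(p_s)\,\mu(ds)\le p\,h(p)$. We obtain
\begin{equation}\label{eq:n}
n^2\le p^2\Big[w^2+K\,\frac{1-p}{1+p}+\frac{(1-p^2)\,v^2}{2(1+p^2)}\Big].
\end{equation}
Next, \eqref{eq:stein}, $e^{-y}\ge1-y$, and Jensen's inequality give
\[
b\ge\int\Big[p_s-\frac{v^2}2(p_s-p_s^3)\Big]\mu(ds)\ge p-\frac{v^2}2(p-p^3).
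\]
Since $b^2\ge2pb-p^2$, it follows that
\begin{equation}\label{eq:b}
b^2\ge p^2\big[1-(1-p^2)v^2\big].
\end{equation}

\smallskip\noindent\emph{Step 3: closing the estimate.}
If $p=1$, then \eqref{eq:n} contradicts $w<n$. So $p<1$. Insert $w\le n$ and $v^2\le Mn^2$ in \eqref{eq:n}, multiply by $(1+p)/(1-p)$, and use $(1+p)^2\le2(1+p^2)$. This gives
\[
Bn^2\le Kp^2,\qquad\text{where}\quad B:=(1+p)^2-Mp^2>0 .
\]
In particular $Bv^2\le\frac\pi2p^2$, and \eqref{eq:b} yields
\[
\frac{Bb^2}{p^2}\ge B-\frac\pi2p^2(1-p^2)=1+p\Big[2-(M-1)p-\frac\pi2p(1-p^2)\Big]\ge1+p\big[2-(3.4p-1.6p^3)\big].
\]
The maximum of $3.4p-1.6p^3$ on $[0,1]$ is $\frac{34}{15}\sqrt{17/24}<2$. Hence $KBb^2>Kp^2\ge Bn^2$.
\end{proof}

\paragraph{One neuron with a Rademacher input.}
Every function of a single sign is affine, so a Rademacher input creates no nonlinearity by itself. On the other hand, averaging over it takes us out of the class of Definition~\ref{def:class}. For weak inputs we compare with the Gaussian average, and for strong inputs we use the loss of slope.

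\begin{lemma}\label{lem:rad}
Let the inputs be Rademacher, let $\varphi$ be a Gaussian-mixture sigmoid, and let $X=\varphi(c\zeta_0+V)$ with $c\in\R$ and $V\in\mathcal H$ odd and past. If $v^2\le2w^2$, then $n\le w$.
\end{lemma}

\begin{proof}
By Minkowski's inequality and rescaling it suffices to treat $\varphi=F$, the component $F_0$ being trivial. By symmetry we may take $c\ge0$. Write $X=f(V)+\zeta_0(F(c)-d(V))$, where
\[
f(y):=\tfrac12\big[F(y+c)+F(y-c)\big],\qquad d(y):=F(c)-\tfrac12\big[F(c+y)+F(c-y)\big].
\]
The variable $\zeta_0d(V)$ is orthogonal to all past variables, so
\begin{equation}\label{eq:split}
n^2\le\|Qf(V)\|^2+\|d(V)\|^2 .
\end{equation}

\smallskip\noindent\emph{Case 1: $c^2\ge1/2$.}
If $c^2=1/2$, then $f'(y)=e^{-(c^2+y^2)/2}\cosh(cy)\le e^{-1/4}<0.78$. The bound persists for larger $c$, since shrinking $y$ and $c$ by a common factor increases $F'(y\pm c)$. Moreover, $(f(y)\mp d(y))/y$ are difference quotients of $F$, and so lie in $[0,1]$. Thus the point $(\alpha,\beta):=(f(y)/y,|d(y)/y|)$ lies in the quadrilateral with vertices
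\[
(0,0),\qquad(0.5,0.5),\qquad(0.78,0.22),\qquad(0.78,0).
\]
The convex function $\frac53(\alpha-\frac25)^2+\beta^2$ is at most $\frac3{10}$ at each vertex. Therefore
\begin{align*}
n^2&\le\big(\tfrac25w+\|f(V)-\tfrac25V\|\big)^2+\|d(V)\|^2\\
&\le\tfrac25w^2+\tfrac53\|f(V)-\tfrac25V\|^2+\|d(V)\|^2\le\tfrac25w^2+\tfrac3{10}v^2\le w^2 .
\end{align*}

\smallskip\noindent\emph{Case 2: $\gamma:=c^2\le1/2$.}
We have $d\ge0$, because $d(0)=0$ and $y\,d'(y)\ge0$. Also $\partial_cd(y)=e^{-c^2/2}(1-e^{-y^2/2}\cosh cy)\le1-e^{-y^2/2}$, whence $d(y)\le c(1-e^{-y^2/2})$. The function $(1-e^{-a})^2/a$ is maximal at the positive root of $e^a=1+2a$. This root exceeds $1$, so the maximum is $4a/(1+2a)^2\le4/9$. It follows that
\begin{equation}\label{eq:d}
\|d(V)\|^2\le\tfrac29\gamma v^2\le\tfrac49\gamma w^2 .
\end{equation}

Let $G$ be a standard Gaussian variable, $p:=(1+\gamma)^{-1/2}$, and $g:=pF_p$. Then
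\[
f'(y)=\E[\cos(cG)\cos(yG)],\qquad g'(y)=\E[e^{-\gamma G^2/2}\cos(yG)].
\]
The variable $Z:=e^{-\gamma G^2/2}-\cos(cG)$ is at least $-1$, and it is nonnegative when $|cG|\le3\pi/2$. Markov's inequality for $G^4$ gives
\[
|f'-g'|\le\E|Z|\le\E Z+2\,\Prob(|cG|>3\pi/2)\le p-e^{-\gamma/2}+\gamma^2/80 .
\]
Since $f(0)=g(0)=0$, and $\|Qg(V)\|\le pw$ by Lemma~\ref{lem:flow}, we get $\|Qf(V)\|\le H(\gamma)w$ with
\[
H(\gamma):=(1+\gamma)^{-1/2}+\sqrt2\,\Big[(1+\gamma)^{-1/2}-e^{-\gamma/2}+\frac{\gamma^2}{80}\Big].
\]
On $[0,1/2]$ the function $H$ is positive, and $H''\ge\frac34(1+\sqrt2)(3/2)^{-5/2}-\frac{\sqrt2}4>0$. So $H(\gamma)^2+\frac49\gamma$ is convex. It equals $1$ at $\gamma=0$. At $\gamma=1/2$ it is below $\frac{49}{64}+\frac29<1$, because $H(1/2)=0.8742\ldots<7/8$. Together with \eqref{eq:split} and \eqref{eq:d}, this gives $n\le w$.
\end{proof}

\paragraph{The floor of the total memory.}
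We can now assemble the lower bounds.

\begin{theorem}\label{thm:main}
Consider the ESN \eqref{eq:esn} with a Gaussian-mixture sigmoid, $\boldsymbol{\xi}=\mathbf 0$, and $\|A\|_2<1$. The following hold for all $N$, $\C\ne\mathbf 0$, and $\sigma>0$.
\begin{description}
\item[(i)] If the inputs are Gaussian, then $\MC>2/\pi$. For every bounded $\varphi$ in the class and every prescribed value of $\|A\|_2$ in $[0,1)$, this constant is the best possible.
\item[(ii)] If the inputs are Rademacher, then $\MC>1/2$.
\item[(iii)] If $\E\zeta_0^4<\infty$, then $\MC\ge\kappa$ for a constant $\kappa>0$ that depends only on $\E\zeta_0^4$.
\end{description}
\end{theorem}

\begin{proof}
The states are odd. They are not constant, since $\varphi$ is strictly increasing and $\C\ne\mathbf 0$. We may assume $\MC<1$. Lemma~\ref{lem:neuron} then provides a neuron $X=\varphi(c\zeta_0+V)$, with $V$ odd and past, for which $w<n$.

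\smallskip\noindent{\bf(i)}
If $\MC\le2/\pi$, then $v^2\le Mw^2$. Lemma~\ref{lem:gauss} gives $\MC\ge b^2/(b^2+n^2)>1/(1+K)=2/\pi$, a contradiction. For optimality, take the single neuron $x_t=\varphi(\rho x_{t-1}+\sigma\zeta_t)$. As $\sigma\to\infty$, we have $x_0\to\varphi(\infty)\operatorname{sign}\zeta_0$ in $\mathcal H$. Hence $\MC=\|Px_0\|^2/\|x_0\|^2\to(\E|\zeta_0|)^2=2/\pi$.

\smallskip\noindent{\bf(ii)}
If $\MC\le1/2$, then $v^2\le2w^2$, and Lemma~\ref{lem:rad} contradicts $w<n$.

\smallskip\noindent{\bf(iii)}
With $k$ and $\theta$ as in \eqref{eq:theta}, we may assume $\MC\le\theta/2$. Lemma~\ref{lem:flow}, applied to $c\zeta_0+V$, gives
\[
(1-\theta/2)\,v^2\le w^2<n^2\le(1-\theta)(c^2+v^2).
\]
Thus $v^2<2c^2/\theta$, and we may rescale to $c=1$. Put $m:=\varphi(1)\le1$ and $R:=4/\sqrt\theta$. By concavity $|\varphi(u)|\le m\max\{1,|u|\}$, so $\|X\|^2\le m^2(2+v^2)\le4m^2/\theta$. Then $v^2\le2w^2\le2\|X\|^2\le R^2m^2/2$, and hence $\Prob(|V|\le Rm)\ge1/2$. The Paley--Zygmund inequality gives $\Prob(|\zeta_0|\ge1/2)\ge1/(2k)$. Therefore
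\[
b=\tfrac12\E\big[|\zeta_0|\big(\varphi(V+|\zeta_0|)-\varphi(V-|\zeta_0|)\big)\big]\ge\frac{\Delta}{16k},
\qquad\Delta:=\min_{|y|\le Rm}\big[\varphi(y+\tfrac12)-\varphi(y-\tfrac12)\big].
\]
If $Rm\le1/2$, then $\Delta\ge\varphi(1/2)\ge m/2$. Otherwise put $u:=1/(4R)$. From $2u<m\le u+\varphi'(u)$ we get $\varphi'(u)\ge u$. Jensen's inequality in Definition~\ref{def:class} then gives $\Delta\ge\varphi'(R+1)\ge u^{(R+1)^2/u^2}$. In both cases $\Delta/m$ is bounded below in terms of $k$. The same is then true of $\MC\ge b^2/\|X\|^2$.
\end{proof}

Part (i) identifies the exact range of the capacity.

\begin{corollary}\label{cor:range}
For Gaussian inputs, the capacities of tanh networks with $N$ neurons, $\boldsymbol{\xi}=\mathbf 0$, and $\|A\|_2<1$ form the open interval $(2/\pi,N)$.
\end{corollary}

\begin{proof}
We have $\MC=\sum_j\|PY_j\|^2$ for an orthonormal basis $(Y_j)$ of the span of the coordinates of $\x_0$. The $Y_j$ are bounded, hence not Gaussian, so $\MC<N$. The lower bound is Theorem~\ref{thm:main}.

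To realize all values, take $\ell\le N$ neurons
\[
x_{t,1}=\tanh(\sigma\zeta_t),\qquad x_{t,j}=\tanh(x_{t-1,j-1}/2)\quad(2\le j\le\ell),
\]
and keep the others at zero. Each of these states is a function of a different input. So MC is continuous in $\sigma$, with limits $\ell$ at $0$ and $2\ell/\pi$ at $\infty$. This covers $(2/\pi,1)$ for $\ell=1$, and $[\ell-1,\ell)$ for $\ell\ge3$.

For $\ell=2$, add $\gamma\zeta_t$ to the argument of the second neuron. The state covariance stays nonsingular, so MC is continuous in $\sigma>0$ and $\gamma\ge0$. As $\gamma\to\infty$, the state tends to $(\tanh(\sigma\zeta_0),\operatorname{sign}\zeta_0)$. These two bounded functions of $\zeta_0$ are linearly independent, so MC tends to a limit below $1$. This covers $[1,2)$.
\end{proof}

\section{Examples}\label{sec:examples}

We now show that the constant in Theorem~\ref{thm:main}(ii) cannot be raised to $1$, and that the norm condition in part (i) is sharp.

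\paragraph{Rademacher inputs and capacities below one.}
Part (i) below uses the activation simulated in~\cite{Ball25}, and part (ii) lies within the hypotheses of the main theorem there. Each contradicts the lower bound in~\cite[(1.6)]{Ball25}.

\begin{proposition}\label{prop:below}
Let the inputs be Rademacher and let $0<\rho<1$.
\begin{description}
\item[(i)] The neuron $x_t=\tanh(\rho x_{t-1}+\sigma\zeta_t)$ has $\MC<1$ for every $\sigma>0$.
\item[(ii)] There is a nondecreasing $1$-Lipschitz $\varphi\in\mathcal C^1$, equal to the identity near zero and to $\pm1$ near $\pm\infty$, such that $x_t=\varphi(\rho x_{t-1}+4\zeta_t)$ has $\MC=1-\rho^2/(4-\rho^2)$.
\item[(iii)] Every ESN with a nondecreasing $1$-Lipschitz activation, $\|A\|_2\le\rho$, any shift, and nonconstant state has $\MC\ge1-\rho^2/(2-\rho)^2$.
\end{description}
\end{proposition}

\begin{proof}
{\bf(i)}
The state is a continuous function on $\{-1,1\}^{\mathbb Z_-}$. If $\MC=1$, then $x_0=\sum_\tau h_\tau\zeta_{-\tau}$ almost surely. Flipping any one input changes $x_0$, so all $h_\tau$ are nonzero. Flipping $\zeta_0$ gives $2h_0=\tanh(\rho x_{-1}+\sigma)-\tanh(\rho x_{-1}-\sigma)$. The right side is strictly decreasing in $|x_{-1}|$, so $|x_{-1}|$ is almost surely constant. This is impossible, because $\E[x_{-1}^2\zeta_{-1}\zeta_{-2}]=2h_0h_1\ne0$.

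\smallskip\noindent{\bf(ii)}
Let $\eta:=(1-\rho)/4$ and $I:=[-\eta,1/2]$. Prescribe $\varphi=-\eta$ on $[-5,-3]$ and $\varphi(4+y)=y+2\eta$ for $y\in I$. The latter values lie in $(0,1)$, so $\varphi$ extends to a function of the required type. Both input values map $I$ into itself. Thus $y_t:=x_t+\eta$ satisfies
\[
y_t=\tfrac12(1+\zeta_t)\big(\rho y_{t-1}+(3-\rho)\eta\big).
\]
With $m:=\E y_t>0$ and $\tilde y_t:=y_t-m$, this reads $\tilde y_t=m\zeta_t+\frac\rho2(1+\zeta_t)\tilde y_{t-1}$. Hence $\E[\tilde y_0\zeta_{-\tau}]=m(\rho/2)^\tau$ and $\E\tilde y_0^2=m^2/(1-\rho^2/2)$. We conclude that $\MC=(1-\rho^2/2)/(1-\rho^2/4)$. Dropping the intercept in \eqref{eq:mc} could only lower this value.

\smallskip\noindent{\bf(iii)}
Assume $\MC<1$ and take $X=\varphi(c\zeta_0+\xi+V)$ from Lemma~\ref{lem:neuron}, where the constant $\xi$ includes the mean recurrent input. Then $X=\varphi(c\zeta_0+\xi)+DV$ with $0\le D\le1$. The first term is affine in $\zeta_0$, so $n\le\|QV\|/2+\|(D-\frac12)V\|\le(w+v)/2$. With $w\le\rho n$ this gives $v\ge(2-\rho)n>0$. Hence $1-\MC\le w^2/v^2\le\rho^2/(2-\rho)^2$.
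\end{proof}

By (ii) and (iii), the largest deficit $1-\MC$ among monotone $1$-Lipschitz activations is $\rho^2/4+O(\rho^3)$. As $\rho\to1$, the capacity in (ii) tends to $2/3$.

\paragraph{Beyond the contractive range.}
For a feedback weight above one, the state is still almost surely determined by the Gaussian inputs. It can nevertheless be nearly uncorrelated with every linear function of them. The next result completes the proof of \eqref{eq:jump}.

\begin{proposition}\label{prop:super}
Let the inputs be Gaussian and let $\rho>1$. For every $\sigma>0$, the equation $x_t=\tanh(\rho x_{t-1}+\sigma\zeta_t)$ has almost surely a unique solution, which is causal and stationary. Its capacity tends to zero as $\sigma\to0$.
\end{proposition}

\begin{proof}
By monotonicity, the orbits started from $\pm1$ in the remote past converge to causal stationary solutions $x^\pm$, and every solution lies between them. The transition laws from all states in $[-1,1]$ dominate a common nonzero measure, so the invariant law is unique. Thus $x_t^-\le x_t^+$ have the same law and coincide almost surely.

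\smallskip\noindent\emph{Step 1: the state avoids the unstable equilibrium.}
Write $u_t:=\rho x_{t-1}+\sigma\zeta_t$. Choose $a\in(1,\rho)$ and $\delta>0$ with $\rho|\tanh u|\ge a\min\{|u|,\delta\}$ for all $u$. For $s>0$ put $D(s):=s^{-1/2}\,\E e^{-u_0^2/(2s)}$ and $s':=(s+\sigma^2)/a^2$. Integrating out $\zeta_0$ gives
\[
D(s)=\frac{\E\exp\big(-\rho^2x_{-1}^2/(2(s+\sigma^2))\big)}{\sqrt{s+\sigma^2}}
\le\frac1a\Big[D(s')+\frac{e^{-\delta^2/(2s')}}{\sqrt{s'}}\Big]\le\frac1a\Big[D(s')+\frac1\delta\Big].
\]
The equality shows that $D\le1/\sigma$. Taking suprema then gives $D\le1/(\delta(a-1))$, uniformly in $\sigma$.

The laws of $u_0$ are tight as $\sigma\to0$. Any weak limit is invariant under $u\mapsto\rho\tanh u$, and so is carried by the three fixed points of this map. The bound on $D$ excludes an atom at zero. Hence $x_0^2\to x_*^2$ in probability, where $x_*$ is the positive solution of $x_*=\tanh(\rho x_*)$. By strict concavity, $\lambda:=\rho(1-x_*^2)<1$.

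\smallskip\noindent\emph{Step 2: the linear part vanishes.}
Let $h_\tau:=\E[x_0\zeta_{-\tau}]=\E[\partial x_0/\partial\zeta_{-\tau}]$, so that $|h_\tau|\le\sigma\rho^\tau$. Fix $\ell\ge1$ and put $J_t:=\prod_{j=1}^{\ell}\rho(1-x_{t-j}^2)$. For $\tau\ge\ell$ and $t:=\ell-\tau$, the chain rule gives $\partial x_0/\partial\zeta_{-\tau}=J_t\,\partial x_0/\partial\zeta_t$. The variable $J_t$ depends only on the inputs before time $t$. A second Gaussian integration by parts therefore gives $h_\tau=\E[x_0J_t\zeta_t]$.

The variables $J_t\zeta_t$ are orthogonal, with squared norm $\E J_0^2$. By Bessel's inequality,
\[
\MC=\frac{\sum_\tau h_\tau^2}{\E x_0^2}\le\frac{\sigma^2\sum_{\tau<\ell}\rho^{2\tau}}{\E x_0^2}+\E J_0^2 .
\]
By Step 1, the right side tends to $\lambda^{2\ell}$ as $\sigma\to0$. Since $\ell$ is arbitrary, $\MC\to0$.
\end{proof}

\paragraph{Discussion.}
The Gaussian bound also needs restrictions on the shift and on the shape of $\varphi$, even when $A=0$. The shifted neuron $\tanh(\sigma(\zeta_t-h))$ tends to $\operatorname{sign}(\zeta_t-h)$ as $\sigma\to\infty$, and the capacity of the latter vanishes as $h\to\infty$. If instead $\varphi$ is odd, nonzero, and vanishes on $[-1,1]$, then the neuron $\varphi(\sigma\zeta_t)$ has $\MC\le\E[\zeta_0^2\mathbf 1_{\{|\zeta_0|>1/\sigma\}}]$ by the Cauchy--Schwarz inequality. This vanishes as $\sigma\to0$.

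\section{Conclusion}

The input scale has a strong effect on the memory capacity of a nonlinear network, as~\cite{Ball25} demonstrates, and it can take the capacity below one. For the standard smooth sigmoids there is still a floor that no choice of size, contractive weights, or scale can break. For tanh with Gaussian inputs the floor is exactly $2/\pi$. It keeps this value for all spectral norms below one and drops to zero above one.

\paragraph{Potential extensions.}
We have not found the optimal constant for tanh networks with Rademacher inputs. Our results place it in $[1/2,1)$, and Proposition~\ref{prop:below}(i) shows that it is not the value of a hard limiter. For arbitrary monotone $1$-Lipschitz activations, which include piecewise ones as in~\cite{Ball25}, the bound of Proposition~\ref{prop:below}(iii) degenerates as $\|A\|_2\to1$. We do not know whether that class has a uniform positive floor for Rademacher inputs. If it does, the floor is at most $2/3$.

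\end{document}
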